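# The Calibration Cost of Optimal Early Stopping for Multi-Class Ensemble Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble that classifies by plurality vote can save time by running its $N$ base models in random order and stopping early. For two classes, Kalman and Moscovich use a linear program to find the fastest strategy whose rate of disagreement with the full ensemble is at most $\alpha$. They estimate the distribution of votes from a calibration set, and they propose extending the method to $K$ classes. We determine how many independent calibration inputs this takes, in the worst case over vote distributions.

Suppose we require, with probability $9/10$, disagreement at most $2\alpha$ and expected runtime at most $\gamma(1+R^*)$, where $R^*$ is the optimal runtime at level $\alpha$. Let $K\ge3$, $\alpha\le1/32$ and $2\le\gamma\le\min\{c\alpha N,N/K\}$, where $c$ is a small absolute constant. Then the number of inputs needed is $\alpha^{-1}(N/(K\gamma))^{(K-2)/2}$, up to a factor $e^{O(K)}$. The lower bound applies to every procedure, even when votes are conditionally independent, and a restricted linear program attains it. The unrestricted program does worse: for fixed $K\ge3$ and $\alpha\le1/100$, it needs order $N^{K-2}/\alpha$ inputs just to keep its expected disagreement at most $2\alpha$. For two classes, $O(1/\alpha)$ inputs suffice for every $N$.

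## 1 Introduction

A *plurality-vote ensemble* consists of base models $f_1,\dots,f_N:\mathcal X\to\{1,\dots,K\}$ and assigns to an input the class that receives the most votes:

$$f(\mathbf x):=\operatorname{Plurality}\{f_1(\mathbf x),\dots,f_N(\mathbf x)\}.$$

Random forests (Breiman, 2001) are the standard example. The winner is often apparent after a few votes, so stopping early can save much of the work.

Kalman and Moscovich (2026) showed how to stop optimally when $K=2$. Their recommended *minimean* method runs the whole ensemble on a calibration set and records the vote counts. It then solves a linear program for the fastest strategy that rarely disagrees with the full ensemble on those counts. They name multi-class classification as one of the most promising extensions. The linear program extends without difficulty, but its solution is optimal for the calibration set, and we care about new inputs.

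To see why the number of classes matters, take a forest of 101 trees and an input on which two classes are almost tied. If there are no other classes, all such inputs have nearly the same vote counts, and a few calibration examples describe them all. With ten classes, the votes for the eight losing classes form a signature of the input. A strategy that knows the vote distribution can recognize this signature early and use it to predict how the close contest will end. A strategy fitted to data can do so only for signatures it has met. This leads to our question:

> *How many calibration inputs does it take to come within a given factor of the optimal runtime while controlling disagreement?*

### 1.1 Our Contribution

We assume that base models run in uniformly random order and that calibration inputs are drawn independently from the test distribution. All sample sizes are worst-case over that distribution. We prove three results.

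1. **A lower bound for every procedure** (Theorem 2). Let $K\ge3$, $\alpha\le1/32$ and $1\le\gamma\le c\alpha N$. Achieving disagreement $2\alpha$ and runtime $\gamma(1+R^*)$ with probability $9/10$ takes at least $\alpha^{-1}(cN/(K\gamma))^{(K-2)/2}$ inputs.
2. **The cost of the direct extension** (Theorem 4). For fixed $K\ge3$ and $\alpha\le1/100$, the minimean program needs $\Theta(N^{K-2}/\alpha)$ inputs to keep its expected disagreement at most $2\alpha$. For $K=2$ and $m$ inputs, its expected disagreement is at most $\alpha+2\sqrt{\alpha/m}+4/m$.
3. **A matching procedure** (Theorem 7). A restricted program attains the first bound up to a factor $e^{O(K)}$ when, in addition, $2\le\gamma\le N/K$. For $K=2$ and $\gamma=2$ it needs only $O(1/\alpha)$ inputs.

Thus, for fixed $K$ and fixed $\alpha\le1/32$, a constant-factor approximation can be learned from a calibration set of size independent of $N$ if and only if $K=2$.

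Section 2 states the results, and Section 3 describes the computation. Section 4 evaluates the explicit bounds, and Section 5 discusses limitations. All proofs are in the supplementary material.

### 1.2 Related Work

Sequential tests go back to Wald (1945), and Lai (1979) studied them for sampling without replacement. The closest work to ours is that of Kalman and Moscovich (2026), whose linear program adapts a technique of Silva et al. (2020). Their minimean guarantee refers to the distribution given to the program, and they assess calibration experimentally. Our Lemma 1 is the $K$-class form of their reformulation. The monotonicity behind our Lemma 3 extends their observation that near ties maximize disagreement.

Hernández-Lobato et al. (2009) stop a multi-class vote using a uniform prior, and Soto et al. (2016) allow a prior adapted to the dataset. Huang et al. (2026) study Bayesian stopping for answers sampled from a language model, given prior information. Zhang and Amini (2026) obtain minimax rates for learning ensemble *weights* from a finite set of questions. We know of no earlier matching bounds on the number of inputs needed to learn a near-optimal stopping strategy for a vote.

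Our tools have standard origins. The lower bound hides independent signs in separated cells, following Assouad (1983). The upper bound uses a chi-square estimate for a smoothed empirical measure, of the kind studied by Goldfeld et al. (2020). This leads to the sum of maximized likelihoods of Shtarkov (1987), which has order $t^{(K-1)/2}$ for $t$ multinomial observations. We show that only a band around the ties needs to be counted, which gives the exponent $(K-2)/2$.

## 2 Theory

Sections 2.1 and 2.2 define stopping strategies and calibration procedures. Section 2.3 gives the lower bound, Section 2.4 analyzes the direct extension, and Section 2.5 attains the lower bound. Table 1 collects the notation. Throughout, $c$ and $C$ are positive absolute constants, and $C$ may change from line to line.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $N,\ K,\ m$ | Numbers of base models, classes and calibration inputs |
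| $n$ | Tally: the vector of all $K$ vote counts for an input |
| $D,\ \hat D$ | True and empirical distributions of $n$ |
| $A_t$ | Vector of counts among the first $t$ votes |
| $w(s)$ | Leading class in a count vector $s$ |
| $\ell(s)$ | Largest entry of $s$ minus its second largest |
| $B$ | Number of base models executed |
| $R,\ Q$ | Expected runtime and disagreement rate |
| $[\,\cdot\,]$ | Indicator of a condition |

### 2.1 Stopping Strategies for Several Classes

A *state* is a vector $s\in\mathbb Z_{\ge0}^K$ with $|s|:=\sum_js_j\le N$. A *tally* is a state with $|s|=N$. Ties in $w(s)$ go to the smallest index. Given the tally $n$, the votes arrive in uniformly random order. We define $A_t$ for all $t\le N$, whether or not execution has stopped, so that

$$H_n(s):=\Pr(A_{|s|}=s\mid n)=\prod_{j=1}^K\binom{n_j}{s_j}\Big/\binom N{|s|}.$$

A *strategy* $\theta$ stops at state $s$ with probability $\theta_s$, where $\theta_s=1$ if $|s|=N$. On stopping it returns $w(s)$. For $n\sim D$, put

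$$R(\theta,D):=\mathbb E B,\qquad Q(\theta,D):=\Pr\big(w(A_B)\ne w(n)\big).$$

We write $R(\theta,n)$ and $Q(\theta,n)$ when $D$ is a point mass. Every distribution on tallies arises from some ensemble: take $\mathcal X=\{1,\dots,K\}^N$ and $f_i(\mathbf x)=x_i$.

> **Problem: Minimean.** Minimize $R(\theta,D)$ subject to $Q(\theta,D)\le\alpha$. Denote the minimum by $R^*(D,\alpha)$.

For $K=2$, with class 1 as the negative class, this is the problem of Kalman and Moscovich. A *stopping rule* is like a strategy, except that its decisions may depend on the order of the votes seen so far. The next lemma shows that this adds no power, and that Minimean is a linear program.

**Lemma 1 (Linearization).** *For any stopping rule, the probabilities*

$$\pi_s:=\Pr(B=|s|\mid A_{|s|}=s),\qquad \bar\pi_s:=\Pr(B>|s|\mid A_{|s|}=s)$$

*do not depend on $n$. They satisfy*

$$\pi_0+\bar\pi_0=1,\qquad \pi_s+\bar\pi_s=\sum_{j:s_j>0}\frac{s_j}{|s|}\bar\pi_{s-e_j}\ \ (s\ne0),\qquad \bar\pi_s=0\ \ (|s|=N).\tag{1}$$

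*Every nonnegative solution of (1) is induced by a strategy. In particular, every stopping rule has the same $R$ and $Q$ as some strategy.*

### 2.2 Calibration Procedures and Their Evaluation

A *calibration procedure* receives $m$ independent tallies from an unknown distribution $D$ and outputs a strategy $\hat\theta$. It may be randomized and may use unlimited computation.

> **Definition.** A procedure is *$(\alpha,\beta,\gamma)$-competitive* if, for every $D$, with probability at least $9/10$,
> $$Q(\hat\theta,D)\le\beta\qquad\text{and}\qquad R(\hat\theta,D)\le\gamma\big(1+R^*(D,\alpha)\big).$$

The added 1 avoids comparison with a runtime of zero.

### 2.3 A Lower Bound for Every Procedure

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds. If $K\ge3$, $0<\alpha\le1/32$ and $1\le\gamma\le c\alpha N$, then every $(\alpha,2\alpha,\gamma)$-competitive procedure has*

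$$m\ge\frac1\alpha\left(\frac{cN}{K\gamma}\right)^{(K-2)/2}.$$

*This remains true if the guarantee is required only for mixtures of multinomial distributions, and if the learned rule may return any class when it stops.*

Mixtures of multinomials describe votes that are independent given a latent probability vector. The bound therefore applies in the usual model of a randomized ensemble.

In the construction, a fraction $32\alpha$ of the inputs are close contests between classes 1 and 2. The other $K-2$ vote shares encode a signature that can be read from $t$ votes, and there are about $(t/K)^{(K-2)/2}$ such signatures. Each has its own favored class. Knowing $D$, one can read the signature, wait for the favored class to lead, and stop within $O(t)$ steps. An unfamiliar signature requires order $N$ steps.

### 2.4 The Plug-in Program

The *plug-in procedure* solves Minimean with the empirical distribution $\hat D$ in place of $D$. For $K=2$ it is the calibrated method of Kalman and Moscovich. Set

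$$L:=K(K-1)\binom{N+K-2}{K-2},\qquad L':=\binom{\lfloor N/3\rfloor+K-4}{K-2}.$$

**Lemma 3 (Optimism).** *For $K\ge2$, every $D$ and $0<\eta<1$,*

$$\mathbb E\sup_\theta\big\{(1-\eta)Q(\theta,D)-Q(\theta,\hat D)\big\}\le\frac L{2\eta m}.$$

**Theorem 4 (Plug-in).** *Let $\hat\theta$ be any choice of optimal solution of the plug-in program at level $\alpha\ge0$.*

*(a) For $K\ge2$ and every $D$,*

$$\mathbb E\,Q(\hat\theta,D)\le\alpha+\sqrt{2\alpha L/m}+2L/m.$$

*(b) For $K\ge3$, $N\ge6$ and $m\ge1$, there is a distribution $D$, depending only on $K,N,m$, for which*

$$\mathbb E\,Q(\hat\theta,D)\ge\frac1{33}\min\Big\{1,\frac{L'}{2m}\Big\}.$$

Suppose $K\ge3$, $N\ge6$ and $0<\alpha\le1/100$. To guarantee expected disagreement at most $2\alpha$, it is then sufficient that $m\ge8L/\alpha$ and necessary that $m\ge L'/(132\alpha)$. For fixed $K$, both quantities have order $N^{K-2}/\alpha$.

### 2.5 Attaining the Bound by Linear Programming

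The example in Theorem 4(b) exploits stops near the end of the vote. Such stops save little time, but they let the program distinguish individual calibration tallies. We forbid them. We also force a stop after a long wait or a large lead, which makes the runtime easier to estimate.

Fix $0<\alpha<1$, $0<\varepsilon\le1$ and $\gamma\ge1+\varepsilon$. If $\gamma\ge N$, our procedure simply runs the full ensemble. Otherwise define

$$\eta:=\frac\varepsilon{12},\qquad\kappa:=\frac{\eta\alpha}K,\qquad\Gamma:=\frac\gamma{1+\varepsilon/2},\qquad T:=\lfloor N/\Gamma\rfloor.$$

These choices give

$$1\le T\le(1-\varepsilon/4)N,\qquad T\le2N/\gamma,\qquad N\le\Gamma(T+1)\le2\Gamma T.\tag{2}$$

For an integer $u\ge1$, let $\Theta_u$ be the set of strategies with the following two properties:

- **(S1)** If $|s|\le T$, and either $|s|\ge u$ or $\ell(s)\ge\sqrt u$, then $\theta_s=1$.
- **(S2)** If $T<|s|<N$, then $\theta_s=0$.

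These sets increase with $u$.

> **Problem: Restricted Minimean.** Find the least $u$ for which some $\theta\in\Theta_u$ satisfies
> $$Q(\theta,\hat D)\le(1+4\eta)\alpha\qquad\text{and}\qquad R(\theta,\hat D)\le\kappa\Gamma u,$$
> and output such a strategy.

Running the full ensemble is feasible once $u>N^2+N/\kappa$, so a solution exists. The next two lemmas show that the restriction costs little and prevents overfitting.

**Lemma 5 (Approximation).** *For every $D$ and $u\ge1$, some $\theta^\circ\in\Theta_u$ satisfies*

$$R(\theta^\circ,D)\le\Gamma R^*(D,\alpha),\qquad Q(\theta^\circ,D)\le\alpha+KR^*(D,\alpha)/u.$$

**Lemma 6 (Estimation).** *Let $W:=(C/\sqrt\varepsilon)^K(1+T/K)^{(K-2)/2}$, with $C$ sufficiently large. For $K\ge2$, every $D$ and every $u\ge1$,*

$$\mathbb E\sup_{\theta\text{ satisfying (S2)}}\big\{(1-\eta)Q(\theta,D)-Q(\theta,\hat D)\big\}_+\le\frac W{\eta m},\tag{3}$$

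$$\mathbb E\sup_{\theta\in\Theta_u}\big\{|R(\theta,\hat D)-R(\theta,D)|-\eta R(\theta,D)\big\}_+\le\frac{\Gamma uW}{\eta m}.\tag{4}$$

**Theorem 7 (Upper bound).** *There is an absolute constant $C$ such that the following holds. Let $K\ge2$, $0<\alpha<1$, $0<\varepsilon\le1$ and $\gamma\ge1+\varepsilon$. If*

$$m\ge\frac1\alpha\left(\frac C\varepsilon\right)^{2K}\left(1+\frac N{K\gamma}\right)^{(K-2)/2},$$

*then the procedure above is $(\alpha,(1+\varepsilon)\alpha,\gamma)$-competitive. It also satisfies $\mathbb E\,Q(\hat\theta,D)\le(1+\varepsilon)\alpha$ for every $D$.*

With $\varepsilon=1$ and $2\le\gamma\le N/K$, this matches Theorem 2 up to a factor $e^{O(K)}$. We can also read the two theorems as giving the slowdown caused by a limited calibration set.

**Corollary 8.** *Fix $K\ge3$ and $0<\alpha\le1/32$. Consider those $\gamma\ge1$ for which an $(\alpha,2\alpha,\gamma)$-competitive procedure with $m\ge1$ inputs exists. Their infimum is*

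$$\Theta\big(1+N\,m^{-2/(K-2)}\big),$$

*with constants depending only on $K$ and $\alpha$.*

## 3 Computation

For a fixed $u$, Restricted Minimean is a linear feasibility problem in the variables of Lemma 1. Condition (S1) sets certain $\bar\pi_s$ to zero, and (S2) lets us omit all states beyond step $T$. The two metrics are averages over $n$ of

$$Q(\theta,n)=\sum_{|s|\le T}\pi_sH_n(s)\,[w(s)\ne w(n)],$$

$$R(\theta,n)=\sum_{|s|<T}\bar\pi_sH_n(s)+(N-T)\sum_{|s|=T}\bar\pi_sH_n(s).\tag{5}$$

The program has $2\binom{T+K}K$ variables, which is polynomial in $N$ for fixed $K$. Feasibility is monotone in $u$, so bisection finds the least $u$ by solving $O(\log(NK/(\varepsilon\alpha)))$ programs.

## 4 Numerical Examples

The constants in Theorem 4 are small enough to use at practical sizes. The figures below are evaluations of its bounds; we ran no experiments.

With two classes, $\alpha=10^{-3}$ and $m=20{,}000$, the plug-in strategy has expected disagreement below $0.17\%$. This holds for every ensemble size and every vote distribution.

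With ten classes and $N=101$, we have $L'=\binom{39}8=61{,}523{,}748$. For each $m\le3\cdot10^7$, some distribution therefore gives the plug-in strategy an expected disagreement above $3\%$, even if the program is solved with $\alpha=0$. Table 2 shows how the requirement grows with $K$.

**Table 2.** Lower bounds on the calibration size at which the plug-in program guarantees expected disagreement at most $2\alpha$, for $N=101$ and $\alpha=10^{-3}$.

| Classes | 4 | 5 | 7 | 10 |
|---|---|---|---|---|
| Inputs needed, at least | $4.0\cdot10^3$ | $4.5\cdot10^4$ | $2.8\cdot10^6$ | $4.6\cdot10^8$ |

## 5 Discussion

The linear program for optimal stopping extends to any number of classes, but its modest data requirement is special to two. Each further class multiplies the worst-case calibration size by order $\sqrt N$ for the best constant-factor procedure, and by order $N$ for the plug-in program. When $K$ is a sufficiently small fixed fraction of $N$, and $\alpha\le1/32$ and $\gamma$ are fixed, Theorem 2 requires $e^{\Omega(N)}$ inputs.

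These are worst-case statements, and a given dataset may be much easier. The constant $c$ produced by our proof of Theorem 2 is very small, so that theorem describes growth rates and is not numerically informative at $N=101$. The disagreement guarantees of the minimax and minimixed approaches of Kalman and Moscovich hold for every tally, so calibration error does not affect them.

Several questions remain open. We have no matching lower bound for $c\alpha N<\gamma<N$, and we have not optimized the dependence on $\varepsilon$. It would also be useful to know the calibration cost of weighted binary ensembles, where the votes of lightly weighted models might serve as a signature.

---

# Supplementary Material: Proofs

### Notation

Write $d:=K-2$, and write $Df$ for the mean of $f(n)$ under $D$. We use two standard facts.

- **(F1)** A Euclidean ball of radius $r$ in dimension $d\ge1$ has volume at most $(2\pi er^2/d)^{d/2}$.
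- **(F2)** The running averages $Y_i$ of a finite exchangeable sequence form a reverse martingale. If their mean is $\mu$, Doob's inequality gives $\Pr(\max_{i\ge t}|Y_i-\mu|\ge x)\le\operatorname{Var}(Y_t)/x^2$.

### Proof of Lemma 1 (Linearization)

Given $A_t=s$, the first $t$ votes are a uniformly random arrangement of $s$, whatever $n$ is. Any event determined by these votes and the rule's own randomness therefore has a conditional probability that does not depend on $n$.

In such an arrangement the last vote is $j$ with probability $s_j/|s|$, and the earlier votes are then a uniform arrangement of $s-e_j$. Applying this to the event $B>t-1$ gives the middle equation of (1). The other two equations are immediate.

Given a nonnegative solution of (1), set $\theta_s=\pi_s/(\pi_s+\bar\pi_s)$, with any admissible value when the denominator is zero. By induction on $|s|$, this strategy induces the given solution. Finally, $\Pr(A_B=s\mid n)=\pi_sH_n(s)$, so $\pi$ determines $R$ and $Q$ linearly. ∎

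### Proof of Theorem 2 (Lower bound)

**The distributions.** Put

$$\lambda:=20,\qquad\rho:=32\alpha,\qquad\Delta:=\frac\lambda{\sqrt N},\qquad t_1:=\frac N{16\lambda^2}.$$

Let $t_0$ be the largest perfect square not exceeding $N/(1280\lambda^6\gamma)$. Since $N/\gamma\ge1/c$, we can choose $c\le1/(100\lambda^2)$ small enough that $t_0\ge1600$. Then

$$t_0\ge\frac N{5120\lambda^6\gamma},\qquad(1+\lambda^4)t_0\le N,\qquad\Delta<1.$$

Let $\mathcal V$ be a maximal subset of $[0,1/(5d)]^d$ whose points are at Euclidean distance at least $2\lambda/\sqrt{t_0}$ from one another. Balls of this radius around its points cover the cube. By (F1),

$$M:=|\mathcal V|\ge\left(\frac{t_0}{200\pi e\lambda^2d}\right)^{d/2}.\tag{6}$$

For $v\in\mathcal V$, write $|v|=\sum_jv_j\le1/5$. For a sign $\xi=\pm1$, define the probability vector

$$p(v,\xi):=\Big((1-|v|)\tfrac{1+\xi\Delta}2,\ (1-|v|)\tfrac{1-\xi\Delta}2,\ v_1,\dots,v_d\Big).$$

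Each $\sigma\in\{\pm1\}^{\mathcal V}$ defines a mixture of multinomials $D_\sigma$:

- With probability $1-\rho$, every vote is for class 3.
- With probability $\rho$, the input is *hard*. A signature $v$ is drawn uniformly from $\mathcal V$, and the votes are independent with distribution $p(v,\sigma_v)$.

The *favored class* $y_v$ is 1 if $\sigma_v=1$, and 2 otherwise.

**A fast rule when $\sigma$ is known.** Stop at step 4 if the first four votes are all for class 3. Otherwise read $t_0$ votes in total, and let $\hat v\in\mathcal V$ be nearest to the observed shares of classes $3,\dots,K$. Stop at the first step $i\ge t_0$ at which $\sigma_{\hat v}(A_{i,1}-A_{i,2})>0$, or at step $(1+\lambda^4)t_0$ if that comes first.

This rule is correct on the unanimous inputs. On a hard input with signature $v$, put $S_i:=\sigma_v(A_{i,1}-A_{i,2})$ and consider five events.

1. *The first four votes are for class 3.* This has probability at most $5^{-4}$.

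2. *$\hat v\ne v$.* The expected squared distance between the observed shares and $v$ is at most $1/t_0$. An error requires distance at least $\lambda/\sqrt{t_0}$, so it has probability at most $1/\lambda^2$.

3. *At some step $i\ge t_0$, classes $3,\dots,K$ together hold at least $i/3$ votes.* By (F2), this has probability at most $(4t_0)^{-1}(1/3-1/5)^{-2}\le15/t_0$.

4. *$S_N\le0$.* The mean of $S_N$ is at least $\frac45\lambda\sqrt N$ and its variance is at most $N$. By Chebyshev's inequality, the probability is at most $2/\lambda^2$.

5. *$S_i\le0$ for all $t_0\le i\le(1+\lambda^4)t_0$.* We show next that this has probability at most $9/(2\lambda^2)$.

Couple $S$ with a walk $S'\le S$ whose steps are $+1$ and $-1$ with probability $(1-|v|)/2$ each, and zero otherwise. Let $h:=\lambda^2\sqrt{t_0}$, an integer, and condition on $S'_{t_0}=1-a$ with $a\ge1$. If $a<h$, the walk leaves the interval $(1-h,1)$ through its lower end with probability $a/h$. Its mean exit time is $a(h-a)/(1-|v|)\le5ah/4$. It therefore fails to reach 1 within $h^2=\lambda^4t_0$ further steps with probability at most

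$$\frac ah+\frac{5a}{4h}=\frac{9a}{4h}.$$

This bound is trivial if $a\ge h$. Averaging, and using $\mathbb E(1-S'_{t_0})_+\le2\sqrt{t_0}$, gives the bound for event 5.

The five probabilities sum to at most $5^{-4}+15/1600+7.5/400<1/32$. Outside these events, $y_v$ leads both at the stopping time and at step $N$. Indeed, at both times it is ahead of the other of classes 1 and 2, and it holds more than a third of the votes, while classes $3,\dots,K$ together hold less than a third.

The rule thus has disagreement at most $\rho/32=\alpha$. Using Lemma 1 to convert it to a strategy, we obtain

$$1+R^*(D_\sigma,\alpha)\le5+2\lambda^4\rho t_0,\qquad\Pr\big(w(n)\ne y_v\mid\text{hard}\big)\le\tfrac1{32}.\tag{7}$$

**What a competitive procedure must achieve.** Draw $\sigma$ uniformly and calibrate on $D_\sigma$. Apply the learned rule to a new hard input with signature $v$. Say that it *fails* if $B>t_1$ or if it returns a class other than $y_v$.

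Condition on $\sigma$ and on a learned rule that meets the competitive guarantee. By Markov's inequality and (7), the event $B>t_1$ has probability at most

$$\frac{\gamma(5+2\lambda^4\rho t_0)}{\rho t_1}=\frac{5\lambda^2\gamma}{2\alpha N}+\frac{32\lambda^6\gamma t_0}N\le\frac1{40}+\frac1{40}.$$

The returned class differs from $y_v$ with probability at most $2\alpha/\rho+1/32=3/32$. The guarantee itself is missed with probability at most $1/10$. Hence

$$\Pr(\text{fail})\le\tfrac1{10}+\tfrac1{20}+\tfrac3{32}<\tfrac14.\tag{8}$$

**Unseen signatures.** The signature $v$ occurs among the calibration inputs with probability at most $m\rho/M$. Condition on $v$, on its not occurring there, and on the learned rule. Then $\sigma_v$ is still a fair sign.

The Hellinger affinity of $p(v,+1)$ and $p(v,-1)$ is

$$|v|+(1-|v|)\sqrt{1-\Delta^2}\ge\sqrt{1-\Delta^2}.$$

Affinities multiply over independent draws, and affinity $a$ implies total variation distance at most $\sqrt{1-a^2}$. The two possible laws of the first $\lfloor t_1\rfloor$ votes are therefore at distance at most $\Delta\sqrt{t_1}=1/4$.

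Avoiding failure requires identifying $\sigma_v$ from these votes. So the conditional probability of failure is at least $(1-1/4)/2=3/8$, however the rule chooses its output. Thus

$$\Pr(\text{fail})\ge\tfrac38\,(1-m\rho/M).$$

Comparing with (8) gives $m>M/(3\rho)=M/(96\alpha)$. Now substitute (6) and the lower bound on $t_0$. Since $d\ge1$, the factor 96 can be absorbed by decreasing $c$. ∎

### Proof of Lemma 3 (Optimism)

**Monotonicity.** Fix distinct classes $y,z$ and the values of the other $d$ coordinates. Call the set of tallies with those coordinates and with $w(n)=y$ a *line*. There are at most $L$ such choices. Let

$$g_z(n):=\sum_{s:\,w(s)=z}\pi_sH_n(s)$$

be the probability of returning $z$. Then $Q(\theta,n)$ is the sum, over all these choices, of $g_z(n)\,[n\in\text{line}]$.

Suppose $n_y\ge n_z\ge1$ and $s_z\ge s_y$, and put $n':=n+e_y-e_z$. If $H_n(s)>0$, then

$$\frac{H_{n'}(s)}{H_n(s)}=\frac{1-s_z/n_z}{1-s_y/(n_y+1)}\le1.$$

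If $H_n(s)=0$, then $s_j>n_j$ for some $j\ne y$, because $s_y>n_y$ implies $s_z>n_z$. In that case $H_{n'}(s)=0$ too.

Hence $g_z$ is nonincreasing in $n_y$ along the line. As it takes values in $[0,1]$, it is a convex combination of indicators of initial segments of the line, including the empty segment.

These segments are nested, so their empirical masses have the same joint law as $F_m$ evaluated at their true masses. Here $F_m$ is the empirical distribution function of $m$ independent uniform variables on $[0,1]$. It therefore suffices to prove

$$\mathbb E\sup_{0\le x\le1}\{(1-\eta)x-F_m(x)\}\le\frac1{2\eta m}.\tag{9}$$

**One line.** Let $U_{(j)}$ be the uniform order statistics, with $U_{(m+1)}=1$. Then $m$ times the supremum in (9) is at most

$$\max_{1\le j\le m+1}\big\{(1-\eta)(m+1)U_{(j)}-(j-1)\big\}.$$

Represent $U_{(j)}$ as $E_j/E_{m+1}$, where the $E_j$ are the arrival times of a unit-rate Poisson process $P$. These ratios are independent of $E_{m+1}$, which has mean $m+1$. By conditional Jensen, the expected maximum is at most

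$$\mathbb E\max_j\{(1-\eta)E_j-(j-1)\}\le\mathbb E\sup_{x\ge0}\{(1-\eta)x-P(x)\}.$$

Since $2\eta(1-\eta)\le1-e^{-2\eta}$, the process $\exp\big(2\eta\{(1-\eta)x-P(x)\}\big)$ is a supermartingale starting at 1. The last supremum therefore exceeds $a$ with probability at most $e^{-2\eta a}$. Integrating over $a$ proves (9). ∎

### Proof of Theorem 4 (Plug-in)

**(a)** Put $q:=\mathbb E\,Q(\hat\theta,D)$ and $x:=L/(2m)$. The claim is clear if $q\le x$. Otherwise apply Lemma 3 with $\eta=\sqrt{x/q}$. Since $Q(\hat\theta,\hat D)\le\alpha$, this gives $q\le\alpha+2\sqrt{xq}$. Therefore

$$q\le\big(\sqrt x+\sqrt{x+\alpha}\big)^2\le\alpha+2\sqrt{x\alpha}+4x.$$

**(b)** Let $Z$ be the set of states $s=(a,a,b)$, where $b\in\mathbb Z_{\ge0}^d$, $2a+|b|=N-1$ and $|b|\le\lfloor N/3\rfloor-1$. Each has $a\ge|b|+1$ and $a\ge N/3$. Consequently,

$$w(s)=1,\qquad w(s+e_2)=2,\qquad w(s+e_j)=1\quad(j\ne2).\tag{10}$$

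The number of vectors $b$ with $|b|=i$ is nondecreasing in $i$. The largest admissible value of $|b|$ with the required parity is at least $\lfloor N/3\rfloor-2$. Pairing each admissible value with the one below it shows that $|Z|$ is at least half the number of $b$ with $|b|\le\lfloor N/3\rfloor-2$. That is, $|Z|\ge L'/2$.

Choose $Z'\subseteq Z$ of size $\min\{m,|Z|\}$. Let $D$ give mass $1/(2m)$ to each of the distinct tallies $s+e_1$ and $s+e_2$, for $s\in Z'$. Put any remaining mass on $Ne_1$.

Call $s\in Z'$ *misleading* if the calibration set contains $s+e_1$ but not $s+e_2$. By considering exactly one occurrence of $s+e_1$, we see that this has probability at least $\frac12(1-1/m)^{m-1}\ge1/(2e)$.

If $s$ is misleading, every optimal plug-in solution has $\bar\pi_s=0$. Otherwise, changing $\theta_s$ to 1 would strictly reduce the empirical runtime, and by (10) it would leave the empirical disagreement unchanged.

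Thus, given $A_{N-1}=s$, the strategy stops before the last vote. Its output has the same conditional distribution under $s+e_1$ and $s+e_2$, although these tallies have different winners. The conditioning event has probability $(a+1)/N\ge1/3$ under each, so

$$Q(\hat\theta,s+e_1)+Q(\hat\theta,s+e_2)\ge\tfrac13.$$

Summing over $s\in Z'$ gives $\mathbb E\,Q(\hat\theta,D)\ge|Z'|/(12em)$. The claim follows because $12e<33$. ∎

### Proof of Lemma 5 (Approximation)

Let $B$ be the stopping time of an optimal strategy, so that $\mathbb EB=R^*:=R^*(D,\alpha)$. Obtain $\theta^\circ$ by overwriting that strategy as (S1) and (S2) require. Run both strategies with the same votes and randomness.

The new runtime is at most $B$ if $B\le T$. Otherwise it is at most $N\le\Gamma B$, by (2). This proves the runtime bound.

A new disagreement can arise only from a stop forced by (S1) before time $B$. A stop forced by $|s|\ge u$ requires $B>u$, which has probability at most $R^*/u$. Any other new disagreement requires some class $z\ne y:=w(n)$ to lead $y$ by at least $\sqrt u$ before time $B$.

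Fix $n$ and $z$, and put $S_t:=A_{t,z}-A_{t,y}$. Its increments lie in $\{-1,0,1\}$ and have conditional mean

$$\frac{n_z-n_y-S_t}{N-t},$$

which is nonpositive when $S_t\ge0$. It follows that $(S_t)_+^2-t$ is a supermartingale. Stop it at the earlier of $B$ and the first time $S_t\ge\sqrt u$. Optional stopping gives

$$u\Pr\Big(\max_{t\le B}S_t\ge\sqrt u\;\Big|\;n\Big)\le\mathbb E(B\mid n).$$

Sum over the $K-1$ choices of $z$ and average over $n$. The total added disagreement is at most $KR^*/u$. ∎

### Three auxiliary estimates

**Lemma 9 (Deviation).** *Let $\phi_i$ be finitely many functions of $n$ with $0\le\phi_i\le M_i$. Let $\mathcal F$ consist of all sums $\sum_ia_i\phi_i$ with $0\le a_i\le g_i$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\big\{|\hat Df-Df|-\eta Df\big\}_+\le\frac1{4\eta m}\sum_ig_iM_i.$$

*Proof.* Terms with $D\phi_i=0$ vanish almost surely. For the others, put $x_i:=\hat D\phi_i-D\phi_i$. Then

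$$|x_i|-\eta D\phi_i\le\frac{x_i^2}{4\eta D\phi_i},\qquad\mathbb Ex_i^2\le\frac{M_i\,D\phi_i}m.$$

The supremum is therefore at most $\sum_ig_ix_i^2/(4\eta D\phi_i)$. Taking expectations finishes the proof. ∎

For a state with $|s|=t\ge1$, define

$$\psi(s):=\sqrt t\prod_{j=1}^K(s_j+1)^{-1/2},\qquad G(t):=(1+t/K)^{d/2},\qquad\Lambda:=e\,(2e/\sqrt\varepsilon)^K.$$

**Lemma 10 (Likelihood).** *If $1\le|s|=t\le(1-\varepsilon/4)N$, then $H_n(s)\le\Lambda\psi(s)$ for every $n$. If also $w(n)\ne w(s)$, then*

$$H_n(s)\le\Lambda\psi(s)\,e^{-\ell(s)^2/(8t)}.$$

*Proof.* Let $q(\nu;k):=e^{-\nu}\nu^k/k!$. The sequence $q(k;k)$ is decreasing. Stirling's bounds give $q(k;k)\le(k+1)^{-1/2}$ for $k\ge0$, and $q(k;k)\ge1/(e\sqrt k)$ for $k\ge1$. Using $k\log(\nu/k)\le2\sqrt{\nu k}-2k$, we get

$$q(\nu;k)\le(k+1)^{-1/2}e^{-(\sqrt\nu-\sqrt k)^2}.\tag{11}$$

The mode of $q(\nu;\cdot)$ is $\lfloor\nu\rfloor$, so (11) also gives $q(\nu;k)\le\nu^{-1/2}$ for all $k$.

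Put $\tau:=t/N$, and let $b(r;k)$ be the probability that a $\operatorname{Binomial}(r,\tau)$ variable equals $k$. For $r\ge1$ and $k\le r$,

$$b(r;k)=\frac{q(\tau r;k)\,q((1-\tau)r;r-k)}{q(r;r)}\le\frac e{\sqrt{1-\tau}}\,q(\tau r;k).$$

The resulting bound is trivially true if $r=0$ or $k>r$. The same identity gives $b(N;t)\ge q(t;t)\ge1/(e\sqrt t)$. Since $H_n(s)=\prod_jb(n_j;s_j)/b(N;t)$ and $1-\tau\ge\varepsilon/4$, we obtain

$$H_n(s)\le\Lambda\psi(s)\exp\Big(-\sum_jx_j^2\Big),\qquad x_j:=\sqrt{s_j}-\sqrt{\tau n_j}.$$

This proves the first claim. For the second, let $y:=w(n)$ and $z:=w(s)$. Then $n_y\ge n_z$ and $s_z-s_y\ge\ell(s)$, so

$$x_z-x_y\ge\sqrt{s_z}-\sqrt{s_y}\ge\frac{\ell(s)}{2\sqrt t}.$$

Hence $x_y^2+x_z^2\ge\ell(s)^2/(8t)$. ∎

**Lemma 11 (Counting near ties).** *For an integer $t\ge1$ and a real $h\ge1$,*

$$\sum_{|s|=t,\ \ell(s)\le h}\psi(s)\le C^K\frac h{\sqrt t}\,G(t).$$

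*Proof.* Choose the leading class $y$ and a runner-up $z$, in at most $K^2$ ways. Fix the vector $b$ of the other $d$ coordinates. This fixes $r:=s_y+s_z$, which must satisfy $r\ge2t/K$.

At most $2h$ splits of $r$ satisfy $0\le s_y-s_z\le h$. In these splits, $s_z$ runs through the largest values in $\{0,\dots,\lfloor r/2\rfloor\}$. The average of $(s_z+1)^{-1/2}$ over them is at most its average over that whole set, which is at most $2(r/2)^{-1/2}$. Also $(s_y+1)^{-1/2}\le(r/2)^{-1/2}$. Therefore

$$\sum_{\text{splits}}\big((s_y+1)(s_z+1)\big)^{-1/2}\le\frac{8h}r\le\frac{4hK}t.$$

For $d\ge1$, comparison over unit cubes gives

$$\sum_{|b|\le t}\prod_j(b_j+1)^{-1/2}\le\int_{x\ge0,\ \sum_jx_j\le t+d}\ \prod_jx_j^{-1/2}\,dx.$$

Substituting $x_j=\zeta_j^2$ shows that the integral equals the volume of a $d$-dimensional ball of radius $\sqrt{t+d}$. By (F1) and $d\ge K/3$, it is at most $(6\pi e)^{d/2}G(t)$. For $d=0$ the sum equals $1=G(t)$. Multiplying these bounds by $K^2\sqrt t$ proves the lemma. ∎

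### Proof of Lemma 6 (Estimation)

**Disagreement.** For $K=2$, inequality (3) follows from Lemma 3, since $L=2$ and the supremum there is nonnegative. Assume $K\ge3$.

Partition $\{1,\dots,T\}$ into blocks $J_t:=\{i:t/2<i\le t\}$, where $t$ runs over $T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots,1$. Under (S2), a disagreement can occur only at a step $B\le T$. Hence

$$Q(\theta,n)=\theta_0\,[w(n)\ne1]+\sum_t\sum_{|s|=t}\sum_{y=1}^Ka_{s,y}\,\phi_{s,y}(n),$$

where

$$\phi_{s,y}(n):=H_n(s)\,[w(n)=y],\qquad a_{s,y}:=\Pr\big(B\in J_t,\ w(A_B)\ne y\mid A_t=s\big).$$

As in Lemma 1, the coefficients $a_{s,y}$ do not depend on $n$. We apply Lemma 9 with the following bounds, reading $t/0$ as $\infty$.

If $y\ne w(s)$, take $g_{s,y}=1$. By Lemma 10 we may take

$$M_{s,y}=\Lambda\psi(s)\min\{1,8t/\ell(s)^2\}.$$

If $y=w(s)$, take $M_{s,y}=\Lambda\psi(s)$. The event defining $a_{s,y}$ then requires $A_{i,y}-A_{i,z}\le0$ for some $z\ne y$ and $i\in J_t$. Given $A_t=s$, the ratio $(A_{i,y}-A_{i,z})/i$ is the mean of a sample drawn without replacement from values in $\{-1,0,1\}$. Its expectation is at least $\ell(s)/t$, and its variance is at most $1/i\le2/t$. By (F2) and a union bound over $z$, we may take

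$$g_{s,y}=\min\{1,2Kt/\ell(s)^2\}.$$

Combining the two cases gives

$$\sum_yg_{s,y}M_{s,y}\le10K\Lambda\psi(s)\min\Big\{1,\frac t{\ell(s)^2}\Big\}\le10K\Lambda\psi(s)\sum_{k\ge0}4^{1-k}\big[\ell(s)\le2^k\sqrt t\,\big].$$

By Lemma 11, the sum over $|s|=t$ is at most $C^K\Lambda G(t)$.

It remains to sum over blocks. At most $K$ blocks have $t\le K$, and each has $G(t)\le G(T)$. If $t=\lfloor T/2^k\rfloor>K$, then $d\ge1$ gives

$$G(t)\le(2t/K)^{d/2}\le2^{d/2}\,2^{-k/2}\,G(T).$$

The total of all products $g_iM_i$, including 1 for step zero, is therefore at most $C^K\Lambda G(T)$. Lemma 9 yields (3).

**Runtime.** Apply Lemma 9 to (5), with $\phi_s(n)=H_n(s)$. By (S1), only states with $|s|<u$ and $\ell(s)<\sqrt u$ contribute. Their coefficients are at most 1 before step $T$, and at most $N$ at step $T$. Lemmas 10 and 11 give

$$\sum_sg_sM_s\le1+C^K\Lambda G(T)\sqrt u\left(\sum_{t=1}^{u-1}t^{-1/2}+[T<u]\,\frac N{\sqrt T}\right).$$

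The inner sum is at most $2\sqrt u$. When $T<u$, inequality (2) gives $N/\sqrt T\le2\Gamma\sqrt u$. The whole expression is thus at most $C^K\Lambda G(T)\Gamma u$, which proves (4). ∎

### Proof of Theorem 7 (Upper bound)

If $\gamma\ge N$, the full ensemble meets every requirement. Assume $\gamma<N$. By (2) and $K/2+3\le2K$, the hypothesis on $m$ implies

$$m\ge\frac{60KW}{\eta^3\alpha}\tag{12}$$

once the constant in the theorem is large enough. We may also assume $W\ge1$.

Fix $D$. Write $Q,R$ for the metrics under $D$, and $\hat Q,\hat R$ for those under $\hat D$. Put

$$r:=1+R^*(D,\alpha),\qquad u^*:=\lceil(1+2\eta)r/\kappa\rceil.$$

Then $\kappa u^*\le(1+3\eta)r$, and so $u^*\le2Kr/(\eta\alpha)$. Lemma 5 supplies a strategy $\theta^\circ\in\Theta_{u^*}$, not depending on the sample, with

$$Q(\theta^\circ)\le(1+\eta)\alpha,\qquad R(\theta^\circ)\le\Gamma r.$$

By (12) and Markov's inequality, each of the following holds with probability at least $29/30$:

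1. $(1-\eta)Q(\theta)\le\hat Q(\theta)+\eta\alpha$ for every $\theta$ satisfying (S2). This uses (3).
2. $|\hat R(\theta)-R(\theta)|\le\eta R(\theta)+\eta\Gamma r$ for every $\theta\in\Theta_{u^*}$. This uses (4).
3. $\hat Q(\theta^\circ)\le(1+\eta)Q(\theta^\circ)+\eta\alpha$. This uses Lemma 9 with the single function $Q(\theta^\circ,\cdot)$.

All three hold together with probability at least $9/10$. In that case,

$$\hat Q(\theta^\circ)\le(1+4\eta)\alpha,\qquad\hat R(\theta^\circ)\le(1+2\eta)\Gamma r\le\kappa\Gamma u^*.$$

The procedure therefore selects some $u\le u^*$. Its output belongs to $\Theta_{u^*}$ and satisfies $\hat R(\hat\theta)\le(1+3\eta)\Gamma r$. Statements 1 and 2, with $\eta=\varepsilon/12$, now give

$$Q(\hat\theta)\le\frac{1+5\eta}{1-\eta}\,\alpha\le(1+\varepsilon)\alpha,\qquad R(\hat\theta)\le\frac{1+4\eta}{1-\eta}\,\Gamma r\le(1+\varepsilon/2)\Gamma r=\gamma r.$$

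Finally, the output always satisfies (S2) and $\hat Q(\hat\theta)\le(1+4\eta)\alpha$. So (3) and (12) give $(1-\eta)\,\mathbb EQ(\hat\theta)\le(1+5\eta)\alpha$, which proves the bound in expectation. ∎

### Proof of Corollary 8

By Theorem 2, any achievable $\gamma\ge1$ is at least

$$\min\big\{c\alpha N,\ cNK^{-1}(\alpha m)^{-2/d}\big\}.$$

Together with $\gamma\ge1$ and $m\ge1$, this gives the lower bound.

By Theorem 7 with $\varepsilon=1$, there is a constant $C_1=C_1(K,\alpha)$ such that $\gamma\ge2$ is achievable whenever $m^{2/d}\ge C_1(1+N/\gamma)$. If $m^{2/d}\ge2C_1$, take $\gamma=\max\{2,\,2C_1Nm^{-2/d}\}$. Otherwise run the full ensemble, which achieves $\gamma=N\le2C_1Nm^{-2/d}$. ∎
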